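# How Many Unorganized Attackers Can an Item Bear?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang, Gao, Tao and Zhou defined an unorganized malicious attack by one restriction: each item is attacked by only a few users. Their recovery analysis, however, places the attacks at random. We ask how large the per-item budget $\gamma$ may be when nothing else is assumed about the attackers. For a fully observed rank-$r$ matrix with $m$ users and user incoherence $\mu$, the threshold for exact detection is $\gamma=m/(2\mu r(r+1))$, and a polynomial-time algorithm attains it. When ratings are observed with probability $p$ and the incoherence is bounded, a convex program tolerates a budget of order $(p/r)^2m$. Up to a constant factor and an additive logarithm, no detector tolerates more. The known fraction $p/r$, which needs a budget for every user as well, is therefore squared. Finally, the threshold of the original UMA program on complete square matrices has order $m/r^3$, even with the best tuning.

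## 1 Introduction

A recommender system is only as reliable as the ratings it collects, and sellers have good reason to forge them. Pang et al. (2016) observed that forgery need not be a large campaign against one product. Many sellers can each buy a few ratings, from new accounts or from existing customers. They called this an *unorganized malicious attack* and formalized it by bounding the number of attackers of each item. Their detector, UMA, splits the rating matrix into low-rank, sparse and noise components, and flags every user whose sparse row is nonzero.

This definition constrains the columns of the attack matrix and leaves its rows free. Already with one attacker per item, a single account may forge its whole profile, or every account of a square matrix may forge one rating. Guarantees for entrywise corruption exclude the first pattern, and guarantees for outlying users exclude the second. The recovery theorems of Pang et al. assume a random attack support and do not involve the budget.

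In this paper we ask for the largest budget under which the attackers can still be identified. Let $\mu$ and $\nu$ be the user and item incoherence of an $m\times n$ matrix of rank $r$. Subject to the size and sampling conditions in Section 5, the answers are as follows.

| Setting | Detection succeeds | Detection can fail |
|---|---|---|
| Complete ratings, best detector | $\gamma<\dfrac{m}{2\mu r(r+1)}$ | $\gamma>\dfrac{m}{2\mu r(r+1)}$ |
| Sampling rate $p$, best detector | $\gamma\le \dfrac{c\,p^2m}{\mu\nu r^2}$ | $\gamma\ge\dfrac{120\,p^2m}{\mu r^2}+\log_2(6n)$ |
| Complete ratings, UMA, $m=n$, $\mu=\nu=4$ | $\gamma\le \dfrac{c\,n}{r^3}$ | $\gamma\ge\dfrac{n}{2r(r-1)^2}$ |

Both squares have a concrete source. A user can be moved to a different plausible taste by rewriting about a $1/r$ fraction of the profile, and different users can spend this cost on different items. Also, an item can be attacked without touching any of its ratings, by changing the apparent tastes of its raters. Only a $p^2$ fraction of users rate both the target and a given other item, so this costs little on each item.

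Section 2 discusses earlier work and Section 3 states the model. Section 4 gives two detectors, Section 5 states the guarantees and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Robust PCA separates a low-rank matrix from entrywise corruption, with either random support (Candès et al., 2011) or deterministic support (Chandrasekaran et al., 2011). In the deterministic case, a fraction of order $1/(\mu r)$ of each row *and* each column may be corrupted (Hsu et al., 2011; Netrapalli et al., 2014). Chen et al. (2013) and Cherapanamjeri et al. (2017) allow missing entries. For bounded incoherence, the latter tolerate order $pm/r$ observed corruptions per column, under a corresponding bound per row and with corruption independent of the sampling.

A second line of work lets a few users be arbitrary and requires all others to be clean (Xu et al., 2012; Hardt and Moitra, 2013). Under sampling, Chen et al. (2016) tolerate a fraction of order $p/((\mu r)^{3/2}\log^3(m+n))$ of such users and rule out a fraction $2p/(\mu r)$. For square matrices, neither line covers all attacks with $\gamma=1$.

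Rahmani and Atia (2017) treat both kinds of corruption together in a random model. They use the fact that a combination of few columns is corrupted in few places, as we do in Algorithm 1. They also write down the noiseless form of our program (3), but set it aside after experiments and give no guarantee for it. Klopp et al. (2017) need only a bound on the total corruption, and obtain estimation rates rather than exact recovery. The value-fraction adversary of Liu et al. (2021) has our budget. They study mean estimation, and their efficient algorithms concern erasures or a known subspace. To our knowledge, the thresholds above have not been determined before.

We borrow several tools. Repeated removal of high-leverage points is due to Dunagan and Vempala (2004). Certifying the solution of an auxiliary problem, instead of the ground truth, is due to Xu et al. (2012). We use the golfing scheme of Gross (2011) with row and column norms in the manner of Chen (2015). Our treatment of noise follows Zhou et al. (2010).

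## 3 The Formulation

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. Row $i$ of a matrix $N$, viewed as a column vector, is $N_i$. For a set $S$ of rows, $N_S$ is $N$ with the other rows set to zero. The projection $P_\Omega$ keeps the entries in $\Omega$.

The *leverage* of row $i$ of $N$ is the maximum of $x_i^2$ over vectors $x$ in the column space of $N$ with $\|x\|\le1$. If $N=U\Sigma V^\top$ is a compact SVD, this leverage is $\|U_i\|^2$, and $UV^\top$ is the *polar factor* of $N$.

### 3.2 Problem Formulation

Rows are users and columns are items. The ground truth $X^\star=U\Sigma V^\top\in\mathbb R^{m\times n}$ has rank $r$. It belongs to the class $\mathcal X(r,\mu,\nu)$ if
$$\|U_i\|^2\le a:=\frac{\mu r}{m},\qquad \|V_j\|^2\le b:=\frac{\nu r}{n}\qquad\text{for all }i,j. \tag{1}$$
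Necessarily $\mu,\nu\ge1$. We assume no separate bound on $\|UV^\top\|_\infty$ and no bound on the condition number.

Each entry belongs to a set $\Omega_0$ independently with probability $p$. Let $\gamma\ge1$ be an integer. An *attack with budget $\gamma$* sees $X^\star$ and $\Omega_0$, and selects a set $D$ with at most $\gamma$ entries in each column. On $D$ it may change, insert or delete ratings. The detector receives a set $\Omega$ and a matrix $M$ supported on $\Omega$, where
$$\Omega\setminus D=\Omega_0\setminus D,\qquad M_{ij}=X^\star_{ij}\quad\text{on }\Omega\setminus D.$$
This is the noiseless version of the definition of Pang et al., with a non-strict budget and with every alteration counted, whatever its size. *Complete ratings* means that $\Omega=\Omega_0$ contains all entries. Our lower bounds only change existing ratings.

A user is *honest* if the row contains no entry of $D$. A user is *inconsistent* if no vector in the row space $\operatorname{row}(X^\star)$ agrees with the observed ratings. A detector is *correct* if it flags every inconsistent user and no honest user. The remaining users show profiles that an honest user could have, so nothing is required for them.

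In the noiseless case, UMA solves
$$\min_{X,Y}\ \|X\|_*+\tau\|Y\|_1-\alpha\langle M,Y\rangle+\frac\kappa2\|Y\|_F^2\quad\text{s.t. }P_\Omega X+Y=M, \tag{2}$$
and flags user $i$ when $Y_i\neq0$. The choice $\alpha=\kappa=0$ is robust PCA.

## 4 The Proposed Approach

For complete ratings, we examine at most $r+1$ items at a time. On these items, at most $(r+1)\gamma$ users are dishonest. The procedure $\operatorname{Peel}(N,k)$ repeatedly deletes a row whose leverage in the current matrix is at least $1/k$, until no such row remains.

**Algorithm 1.** The input is $M$ and $\gamma$. Start with $J=\emptyset$.

1. For $j=1,\dots,n$:
   - Apply $\operatorname{Peel}$ to the columns $J\cup\{j\}$ of $M$, with $k=\gamma(|J|+1)$.
   - If the resulting columns are independent, add $j$ to $J$.
   - Record the coefficients that express column $j$ of the peeled matrix in terms of its columns $J$.
2. Let $W$ be the $|J|\times n$ matrix of these coefficients, padded with zeros.
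3. Flag user $i$ if $M_i\notin\operatorname{row}(W)$.

The algorithm needs neither $r$ nor $\mu$, and it computes leverages at most $n(m+1)$ times.

When ratings are missing, a given set of $r+1$ items may have no common rater. We then return to convex optimization and limit the influence of each user as well as that of each rating. Define
$$\mathcal C=\{z\in\mathbb R^n:\|z\|_\infty\le\tau,\ \|z\|\le\lambda\},\qquad 
\phi(y)=\max_{z\in\mathcal C}\langle z,y\rangle=\min_{y'+y''=y}\big(\tau\|y'\|_1+\lambda\|y''\|\big).$$
We solve
$$\min_{X,Y,Z}\ \|X\|_*+\sum_{i=1}^m\phi(Y_i)\quad\text{s.t. }P_\Omega(X+Z)+Y=M,\quad \|Z\|_F\le\delta. \tag{3}$$
Without noise, we set $\delta=0$ and flag user $i$ when $Y_i\ne0$.

## 5 Theoretical Analysis

Two elementary lemmas support the analysis. The second is a multiplicative perturbation bound for the polar factor, of the kind proved by Li (1997).

**Lemma 1.** *Suppose that every row of $F$ has leverage at most $a$, that $N$ differs from $F$ in at most $k$ rows, and that $2ka<1$. Then $\operatorname{Peel}(N,k)$ has the same row space as $F$.*

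**Lemma 2.** *If $\Sigma,S$ are positive definite and $G=\Sigma S^{-1}$, then $\|G-I\|_F\le\|G-G^{-\top}\|_F$.*

We first give the threshold for complete ratings. Item incoherence plays no role in it.

**Theorem 1.** *Assume complete ratings.*

1. *If $2\gamma\mu r(r+1)<m$, then Algorithm 1 finds $\operatorname{row}(X^\star)$ and is correct, for every $\nu$, every $X^\star\in\mathcal X(r,\mu,\nu)$ and every attack with budget $\gamma$.*
2. *If $n\ge r+1$ and $2\gamma r(r+1)\le m<2\gamma\mu r(r+1)$, then no detector is correct for all $X^\star\in\mathcal X(r,\mu,4)$ and all attacks with budget $\gamma$.*

We next allow missing ratings. Fix $\eta=10^{-4}$; constants are not optimized. Call a user *light* if the row contains at most $\eta p/b$ entries of $D$, and let $L$ be the set of light users. Every honest user is light.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $X^\star\in\mathcal X(r,\mu,\nu)$, and suppose that $p\ge C(a+b)\log^2(m+n)$ or $p=1$. Suppose that*
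$$\tau=\frac{30\sqrt{ab}}p,\qquad \lambda\ge30\sqrt{\frac ap},\qquad \gamma nb\lambda^2\le\eta^2p. \tag{4}$$
*Then, with probability at least $1-(m+n)^{-10}$, the following holds simultaneously for all attacks with budget $\gamma$. Every minimizer of (3) with $\delta=0$ satisfies*
$$\operatorname{row}(X)=\operatorname{row}(X^\star),\qquad X_L=X^\star_L,$$
*and the resulting detector is correct. For $\lambda=30\sqrt{a/p}$, the budget condition reads*
$$\gamma\le\frac{\eta^2}{900}\cdot\frac{p^2m}{\mu\nu r^2}.$$

**Corollary 1.** *In Theorem 2, let $p\ge C(a+b)\log^2(m+n)$ and $\lambda=30\sqrt{a/p}$. Suppose that noise of Frobenius norm at most $\delta$ is added to the observed ratings. On the same event, every minimizer of (3) satisfies $\|(X-X^\star)_L\|_F\le16\,\delta\sqrt{mn/(\nu r)}$.*

The dependence of the budget on $p$, $r$ and $\mu$ cannot be improved.

**Theorem 3.** *Let $r\ge2$, $\mu\ge10$ and $1\ge p\ge\max\{\mu r/m,\ (2r/n)\log(2r)\}$. Suppose that*
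$$\gamma\ge\frac{120\,p^2m}{\mu r^2}+\log_2(6n).$$
*For every detector, possibly randomized, there are a fixed $X^\star\in\mathcal X(r,\mu,2)$ and an attack strategy with budget $\gamma$ on which it is incorrect with probability at least $1/3$.*

Finally, UMA loses a factor of order $r$, and its two additional terms cannot recover the loss.

**Theorem 4.** *Assume complete ratings.*

1. *Program (2) with $\tau=30\sqrt{ab}$ and $\alpha=\kappa=0$ is correct on $\mathcal X(r,\mu,\nu)$ whenever $\gamma\le\eta^2m/(900\mu\nu^2r^3)$.*
2. *Let $r\ge2$, let $m=n$ be a multiple of $4r$, and put $\gamma=\lceil n/(2r(r-1)^2)\rceil$. There are $X^\star\in\mathcal X(r,4,4)$ and an attack with budget $\gamma$, all of whose attackers are inconsistent, such that for every $\tau,\alpha,\kappa\ge0$ one of the following holds:*
   - *on the unattacked matrix, every minimizer of (2) flags an honest user;*
   - *on the attacked matrix, every minimizer of (2) misses all the attackers.*

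The attack in part 2 is an ordinary push attack: neutral users give the top rating to a block of items. The conclusion holds even if the parameters are chosen with knowledge of $X^\star$. The example lies outside the hypotheses of the recovery theorems of Pang et al., which require random support and a further bound on $\|UV^\top\|_\infty$.

## 6 Conclusion

A per-item budget alone suffices for exact detection. For bounded incoherence, the tolerable budget has order $(p/r)^2m$, and for complete ratings we obtain the exact constant. The $\ell_1$ penalty of UMA falls short of this order, while limiting the influence of each user attains it.

With missing ratings, our bounds still differ by the item incoherence $\nu$ and an additive logarithm. The thresholds concern exact, noiseless detection, and we do not claim that the noise bound of Corollary 1 is optimal.

# Supplementary Material (Appendix)

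## A Threshold for Complete Ratings

**Proof of Lemma 1.** Call a row clean if $N$ and $F$ agree on it. For every $x$, each coordinate of $Fx$ has square at most $a\|Fx\|^2$. The clean coordinates therefore carry squared norm at least $(1-ka)\|Fx\|^2$. In particular, the clean rows span $\operatorname{row}(F)$.

While all clean rows are present, each has leverage at most $a/(1-ka)<1/k$. By induction, none is ever deleted.

Suppose that the final matrix $N'$ had a larger row space than $F$. Then some $x$ would satisfy $Fx=0$ and $N'x\ne0$. The vector $N'x$ has at most $k$ nonzero coordinates, so some row of $N'$ has leverage at least $1/k$. This contradicts termination. $\square$

**Proof of Theorem 1, part 1.** Suppose inductively that the columns $J$ of $X^\star$ are independent, so $|J|\le r$. Restricting $X^\star$ to $J\cup\{j\}$ does not increase any leverage. The corresponding restriction of $M$ differs from it in at most $k\le(r+1)\gamma$ rows, and $2ka<1$.

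By Lemma 1, the peeled columns satisfy exactly the same linear relations as the true columns. Thus $J$ remains independent, and the recorded coefficients are valid for $X^\star$. At the end, $X^\star$ is the product of its independent columns $J$ with $W$. Hence $\operatorname{row}(W)=\operatorname{row}(X^\star)$. $\square$

**Proof of Theorem 1, part 2.** We first use $r+1$ items. Put $h=2\gamma(r+1)$, so that $rh\le m$ and $1/h<\mu r/m$. Let
$$c=(1,1,\dots,1),\qquad c'=(-1,1,\dots,1).$$
Choose $v$ with $\langle c,v\rangle=0$ and $\langle c',v\rangle=1$, and a basis $w_2,\dots,w_r$ of $c^\perp\cap c'^\perp$. Form $r$ groups of $h$ users, and split the first group into $r+1$ parts of size $2\gamma$. Define $X$ and $X'$ as follows.

- In part $j$ of group 1, the rows of $X$ are $v$ and the rows of $X'$ are $v-c'_je_j$.
- In group $g\ge2$, the rows of both matrices are $tw_g$, where $t$ is large.
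- All other rows are zero.

We have $\langle c',v-c'_je_j\rangle=0$ and $\langle c,v-c'_je_j\rangle=\pm1$. Hence $\operatorname{row}(X)=c^\perp$ and $\operatorname{row}(X')=c'^\perp$.

The nonzero rows of $X$ have leverage $1/h$. For $X'$, expand the rows in a basis $v',w_2,\dots,w_r$ of $c'^\perp$ with $\langle c,v'\rangle=1$. This shows that its column space is spanned by a fixed $\pm1$ vector on group 1 and by $r-1$ vectors that tend to the indicators of the other groups as $t\to\infty$. Its largest leverage therefore tends to $1/h$. Fix $t$ so that it is at most $\mu r/m$.

In each part, let $M$ agree with $X$ on $\gamma$ users and with $X'$ on the other $\gamma$. Elsewhere let it agree with both. Then $M$ is an attack with budget $\gamma$ on either matrix. A user who shows $v$ is honest for $X$ and inconsistent for $X'$, so no output is correct for both.

To obtain $n$ items, repeat each column at least $\lfloor n/(r+1)\rfloor$ times. Budgets and user leverages are unchanged. Item leverages are at most $1/\lfloor n/(r+1)\rfloor\le4r/n$. $\square$

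## B Sampling Estimates

Put $Q=I-VV^\top$. Let $T=\{AV^\top+UB^\top\}$, whose orthogonal projection is $P_TN=NVV^\top+UU^\top NQ$. Define
$$\|N\|_\diamond=\max\Big\{\|N\|,\ \max_i\frac{\|(NV)_i\|}{\sqrt a},\ \max_j\frac{\|(N^\top U)_j\|}{\sqrt b}\Big\}.$$
Since $P_T$ preserves $NV$ and $N^\top U$, we have $\|P_TN\|_\diamond\le2\|N\|_\diamond$.

The next lemma is the only probabilistic step in Theorem 2, and it does not involve the attack.

**Lemma 3.** *Under the sampling condition of Theorem 2, both statements below hold with probability at least $1-(m+n)^{-10}$.*

*(a) For every $F\in T$, $\ \frac34p\|F\|_F^2\le\|P_{\Omega_0}F\|_F^2\le2p\|F\|_F^2$.*

*(b) There is a matrix $\Lambda^0$ supported on $\Omega_0$ such that, with $R=UV^\top-P_T\Lambda^0$,*
$$\|\Lambda^0\|_\infty\le\frac{13\sqrt{ab}}p,\quad \max_i\|\Lambda^0_i\|\le7\sqrt{\frac ap},\quad\|\Lambda^0-UV^\top\|\le2\eta,\quad\|R\|_\diamond\le\eta\sqrt{\frac pr}.$$

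**Proof.** If $p=1$, take $\Lambda^0=UV^\top$. Otherwise we use matrix Bernstein (Tropp, 2012, Theorem 1.6). It states that if independent centered $d_1\times d_2$ matrices $N^k$ satisfy $\|N^k\|\le\beta$, and both $\|\sum\mathbb E N^k(N^k)^\top\|$ and $\|\sum\mathbb E(N^k)^\top N^k\|$ are at most $\sigma^2$, then
$$\Pr\Big(\Big\|\sum N^k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+\beta x/3}\Big).$$

For (a), note that $\|P_T(e_ie_j^\top)\|_F^2\le a+b$. Apply the inequality to the operator $p^{-1}P_TP_{\Omega_0}P_T-P_T$, with $\beta,\sigma^2\le(a+b)/p$ and $x=1/4$.

For (b), set $t_0=1+\lceil\log(m+n)\rceil$ and $q_t=\frac p2(2^{-t}+1/t_0)$ for $1\le t\le t_0$. Since $\sum q_t\le p$, we can couple independent Bernoulli$(q_t)$ sets $\Omega_t$ so that all lie in $\Omega_0$.

Fix $F\in T$ with $\|F\|_\diamond\le1$. We have
$$F=FVV^\top+UU^\top F-UU^\top FVV^\top=FVV^\top+UU^\top FQ,$$
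and the transposed analogue. Hence the entries of $F$ are at most $3\sqrt{ab}$ in absolute value, its row norms are at most $2\sqrt a$, and its column norms are at most $2\sqrt b$.

Let $\xi_{ij}$ be the indicators of $\Omega_t$, and put $W=q_t^{-1}P_{\Omega_t}F-F$. Each of
$$W,\qquad \frac{(WV)_i}{\sqrt a},\qquad\frac{(W^\top U)_j}{\sqrt b},\qquad\frac1a\sum_j\Big(\frac{\xi_{ij}}{q_t}-1\Big)F_{ij}^2$$
is a sum of independent centered terms with $\beta,\sigma^2\le36(a+b)/q_t$. Moreover $q_t\ge p/(2t_0)$. For large $C$, with failure probability at most $(m+n)^{-20}$, all these quantities have norm at most $\eta/2$. In that case
$$\|W\|_\diamond\le\eta/2,\qquad \max_i\|(q_t^{-1}P_{\Omega_t}F)_i\|\le3\sqrt{a/q_t}. \tag{5}$$

Now set $R^0=UV^\top$, and define
$$W^t=q_t^{-1}P_{\Omega_t}R^{t-1}-R^{t-1},\qquad R^t=-P_TW^t,\qquad\Lambda^0=\sum_{t=1}^{t_0}q_t^{-1}P_{\Omega_t}R^{t-1}.$$
The matrix $R^{t-1}$ is independent of $\Omega_t$. Applying (5) at every step gives $\|R^t\|_\diamond\le\eta^t$. By telescoping, $R=R^{t_0}$, and $\eta^{t_0}\le\eta/(m+n)\le\eta\sqrt{p/r}$ because $p\ge a\ge r/m$.

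Since $q_t\ge p2^{-t-1}$, the entries and row norms of $\Lambda^0$ are bounded respectively by
$$\frac{3\sqrt{ab}}p\sum_{t\ge1}2^{t+1}\eta^{t-1}\le\frac{13\sqrt{ab}}p,\qquad 3\sqrt{\frac ap}\sum_{t\ge1}2^{(t+1)/2}\eta^{t-1}\le7\sqrt{\frac ap}.$$
Finally, $\Lambda^0-UV^\top=\sum_{t=1}^{t_0}W^t+\sum_{t=1}^{t_0-1}R^t$ has norm at most $2\eta$. A union bound completes the proof. $\square$

## C Recovery Guarantee

Fix an outcome satisfying Lemma 3, and fix any attack. Put $s=\eta p/b$ and $K=\gamma n/s$. Call the users outside $L$ *heavy*, and let $H$ be their set. Then $|H|\le K$. Condition (4) and $nb\ge r$ give
$$K\lambda^2\le\eta,\quad Ka\le\frac{\eta p}{900},\quad\gamma\le\frac{\eta pK}r\le K,\quad\tau\le\lambda\sqrt{\frac bp},\quad\tau^2s\le\eta\lambda^2. \tag{6}$$
Let $\Gamma$ consist of the entries of $\Omega_0\setminus D$ in light rows.

### C.1 Corrections on the clean entries

Let $\mathcal S$ be the space of pairs $(A,B)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ with $A_H=0$ and $V^\top B=0$. For such a pair, $F=AV^\top+UB^\top$ satisfies $\|F\|_F^2=\|A\|_F^2+\|B\|_F^2$.

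The set $\Omega_0\setminus\Gamma$ has at most $s$ entries in each light row and at most $K+\gamma$ in each column. Hence
$$\|P_{\Omega_0\setminus\Gamma}F\|_F^2\le2sb\|A\|_F^2+2(K+\gamma)a\|B\|_F^2\le2\eta p\|F\|_F^2.$$
Together with Lemma 3(a), this gives
$$\|P_\Gamma(AV^\top+UB^\top)\|_F^2\ge\frac p2\big(\|A\|_F^2+\|B\|_F^2\big)\qquad\text{on }\mathcal S. \tag{7}$$

Apply Lemma 3(a) also to $e_ix^\top V^\top$ and $Uxe_j^\top$. It shows that $\sum_jV_jV_j^\top$ over any row of $\Omega_0$, and $\sum_iU_iU_i^\top$ over any column, have spectrum in $[3p/4,2p]$. Passing to $\Gamma$ removes a positive semidefinite matrix of norm at most $\eta p$. Thus, for every light $i$ and every $j$,
$$\frac p2I\preceq\sum_{j:(i,j)\in\Gamma}V_jV_j^\top\preceq2pI,\qquad\frac p2I\preceq\sum_{i:(i,j)\in\Gamma}U_iU_i^\top\preceq2pI. \tag{8}$$

The next lemma shows that errors of Frobenius norm $O(\sqrt p)$ with small rows can be corrected entrywise, however they depend on $\Omega_0$.

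**Lemma 4.** *Suppose that $\bar A_H=0$, that $\|\bar A\|_F,\|\bar B\|_F\le\rho\sqrt p$, and that $\|\bar A_i\|\le\rho\sqrt a$ and $\|\bar B_j\|\le\rho\sqrt b$ for all $i,j$. Then some $\Delta$ supported on $\Gamma$ satisfies $\Delta V=\bar A$, $\ Q\Delta^\top U=Q\bar B$, and*
$$\|\Delta\|_F\le2\rho,\qquad\|\Delta\|_\infty\le24\rho\frac{\sqrt{ab}}p,\qquad\max_i\|\Delta_i\|\le24\rho\sqrt{\frac ap}.$$

**Proof.** Define $\Phi(A,B)=P_\Gamma(AV^\top+UB^\top)$ on $\mathcal S$. For $\Delta$ supported on $\Gamma$, its adjoint is $\Phi^*\Delta=(\Delta V,Q\Delta^\top U)$. By (7), the equation $p^{-1}\Phi^*\Phi(A,B)=(\bar A,Q\bar B)$ has a solution of norm at most $2\sqrt2\rho\sqrt p$. Put $\Delta=p^{-1}\Phi(A,B)$. It satisfies both equations, and
$$\|\Delta\|_F^2=p^{-1}\big\langle(A,B),(\bar A,Q\bar B)\big\rangle\le4\rho^2.$$

For a light row $i$,
$$\bar A_i=\frac1p\sum_{j:(i,j)\in\Gamma}V_jV_j^\top A_i+\frac1p\sum_{j:(i,j)\in\Gamma}V_j\langle B_j,U_i\rangle.$$
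By (8), the last term has norm at most $p^{-1}\sqrt{2p}\,\|BU_i\|\le4\rho\sqrt a$. Using (8) again gives $\|A_i\|\le10\rho\sqrt a$.

Next, $\Delta^\top U=\bar B-VV^\top\bar B+V\bar A^\top U$ has row norms at most $3\rho\sqrt b$. The same argument applied to column $j$ gives $\|B_j\|\le2(3+4)\rho\sqrt b$. Therefore $|\Delta_{ij}|\le24\rho\sqrt{ab}/p$. Also,
$$\|\Delta_i\|\le p^{-1}\big(\sqrt{2p}\,\|A_i\|+\|BU_i\|\big)\le12\sqrt2\,\rho\sqrt{a/p}.\qquad\square$$

### C.2 An auxiliary problem for the heavy users

The heavy rows cannot in general be recovered, so we let the objective choose them. Let $\hat A$ minimize the coercive convex function
$$\|A\|_*+\sum_{i\in H}\phi\big((M-P_\Omega(AV^\top))_i\big)\qquad\text{subject to }A_L=(U\Sigma)_L.$$
Set $\hat X=\hat AV^\top$ and $\hat Y=M-P_\Omega\hat X$.

Since $\|U_H\|_F^2\le Ka<1$, both $U_L$ and $\hat A$ have full column rank. The nuclear norm is therefore differentiable at $\hat A$, with gradient
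$$\hat U=\hat AS^{-1},\qquad S=(\hat A^\top\hat A)^{1/2}.$$
The optimality condition gives a matrix $\Lambda^1$, supported on the heavy rows, with
$$\Lambda^1_i\in\mathcal C,\qquad\langle\Lambda^1_i,\hat Y_i\rangle=\phi(\hat Y_i),\qquad V^\top\Lambda^1_i=\hat U_i\qquad(i\in H). \tag{9}$$
Here $\Lambda^1_i$ is a subgradient of $\phi$ with its coordinates outside $\Omega$ set to zero. This operation preserves the first two properties.

We have $\|\hat U_i\|\le\lambda$ for $i\in H$. Let $d_i$ be the number of entries of $D$ in row $i$. Splitting $\Lambda^1_i$ between $\Omega_0\setminus D$ and $D$ gives the further bound $\|\hat U_i\|\le\lambda\sqrt{2p}+\tau\sqrt b\,d_i$. Since $\sum_id_i\le Ks$ and $\tau\sqrt b\,s\le\eta\lambda\sqrt p$,
$$\sum_{i\in H}\|\hat U_i\|\le2K\lambda\sqrt p.$$
Multiplying by $\lambda$ or by $\tau$, and using (6), we obtain
$$\|\hat U_H\|_F^2\le2\eta\sqrt p,\qquad\|(\Lambda^1)^\top\hat U\|_F\le2\eta\sqrt p,\qquad\|((\Lambda^1)^\top\hat U)_j\|\le2\eta\sqrt b. \tag{10}$$
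The rows of $\Lambda^0$ also lie in $\mathcal C$, and $\sum_{i\in H}\|U_i\|\le K\sqrt a\le K\lambda\sqrt p$. In the same way,
$$\|(\Lambda^0_H)^\top U\|_F\le\eta\sqrt p,\qquad\|((\Lambda^0_H)^\top U)_j\|\le\eta\sqrt b. \tag{11}$$

It remains to compare $\hat U$ with $U$ on the light rows.

**Proof of Lemma 2.** Since $GS=\Sigma$ and $\Sigma G^{-\top}=S$,
$$\Sigma(G-I)+(G-I)S=\Sigma(G-G^{-\top}).$$
Use an orthonormal eigenbasis of $\Sigma$ on the left and one of $S$ on the right, with eigenvalues $\sigma_k$ and $s_l$. Entry $(k,l)$ of $G-I$ is then the corresponding entry of $G-G^{-\top}$ multiplied by $\sigma_k/(\sigma_k+s_l)\in(0,1)$. $\square$

With $G=\Sigma S^{-1}$, we have $\hat U_L=U_LG$. Consequently,
$$G^\top(I-U_H^\top U_H)G=I-\hat U_H^\top\hat U_H.$$
By (6) and (10), $\frac12I\preceq G^\top G\preceq2I$ and $\|G^\top G-I\|_F\le4\eta\sqrt p$. As $G-G^{-\top}=G^{-\top}(G^\top G-I)$, Lemma 2 yields
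$$\|G^{-1}\|\le2,\qquad\|G-I\|_F\le8\eta\sqrt p. \tag{12}$$

### C.3 The dual certificate

Define $E_{ij}=\tau\operatorname{sgn}(\hat Y_{ij})-\Lambda^0_{ij}$ for $(i,j)\in D$ with $i$ light, and $E_{ij}=0$ otherwise. Its entries are at most $2\tau$ in absolute value. It has at most $s$ nonzero entries per row and $\gamma$ per column. Therefore, by (4) and (6),
$$\begin{gathered}\|E\|\le2\tau\sqrt{\gamma s}\le\eta\sqrt{p/r},\\ \|(EV)_i\|\le2\tau s\sqrt b=60\eta\sqrt a,\qquad\|(E^\top U)_j\|\le2\tau\gamma\sqrt a\le\eta\sqrt b.\end{gathered} \tag{13}$$
The matrices $EV$, $E^\top U$, $RV$ and $R^\top U$ have $r$ columns, so each has Frobenius norm at most $\eta\sqrt p$. Put
$$\bar A=\big(U(G-I)+RV-EV\big)_L,$$
$$\bar B=R^\top U+(\Lambda^0_H)^\top U-E^\top U-(\Lambda^1)^\top\hat UG^{-1}.$$
By Lemma 3(b) and (10)–(13), Lemma 4 applies with $\rho=70\eta$. Take the resulting $\Delta$, and set
$$\Lambda=\Lambda^0_L+E+\Delta+\Lambda^1.$$
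On the entries of $D$ in light rows, $\Lambda=\tau\operatorname{sgn}(\hat Y)$. In particular, $\Lambda$ is supported on $\Omega$.

*The nuclear norm.* We have $\Lambda^0V=U-RV$ and $(\Lambda^0)^\top U=V-R^\top U$. The definitions of $\bar A$ and $\bar B$, together with (9), give
$$\Lambda V=\hat U,\qquad Q\Lambda^\top\hat U=QVG=0.$$
Thus $\Lambda=\hat UV^\top+\Lambda Q$, with $\hat U^\top\Lambda Q=0$ and
$$\|\Lambda Q\|\le\|\Lambda^0Q\|+\|E\|+\|\Delta\|_F+\|\Lambda^1\|_F\le143\eta+\sqrt\eta\le\tfrac12.$$
For any $X$, put $N=(I-\hat U\hat U^\top)XQ$. Adding half the polar factor of $N$ to $\Lambda$ leaves its operator norm at most one. Hence
$$\|X\|_*-\langle\Lambda,X\rangle\ge\tfrac12\|N\|_*,\qquad\|\hat X\|_*=\langle\Lambda,\hat X\rangle. \tag{14}$$

*The penalty.* On $\Gamma$ we have $|\Lambda_{ij}|\le14\sqrt{ab}/p\le\tau/2$. Every light row satisfies $\|\Lambda_i\|\le8\sqrt{a/p}+\tau\sqrt s\le\lambda/2$. Thus $\Lambda_i+z/2\in\mathcal C$ whenever $z\in\mathcal C$ is supported on row $i$ of $\Gamma$. Also, $\langle\Lambda_i,\hat Y_i\rangle=\tau\|\hat Y_i\|_1\ge\phi(\hat Y_i)$ on light rows. With (9), we obtain for every $Y$
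$$\sum_i\phi(Y_i)-\langle\Lambda,Y\rangle\ge\tfrac12\sum_i\phi((P_\Gamma Y)_i),\qquad\sum_i\phi(\hat Y_i)=\langle\Lambda,\hat Y\rangle. \tag{15}$$

### C.4 Proofs of Theorem 2 and Corollary 1

Let the input be $M+Z^\star$, where $Z^\star$ is supported on $\Omega$ and $\|Z^\star\|_F\le\delta$. The triple $(\hat X,\hat Y,Z^\star)$ is feasible and has value $\langle\Lambda,M\rangle$. By (14) and (15), every minimizer $(X,Y,Z)$ satisfies
$$\|N\|_*+\sum_i\phi((P_\Gamma Y)_i)\le2\langle\Lambda,Z-Z^\star\rangle\le4\delta\lambda\sqrt m. \tag{16}$$
Write $X-\hat X-N=A'V^\top+\hat UB'^\top$ with $V^\top B'=0$. On light rows this equals $AV^\top+UB^\top$, where $(A,B)=(A'_L,B'G^\top)\in\mathcal S$. Feasibility gives
$$P_\Gamma(AV^\top+UB^\top)=P_\Gamma(Z^\star-Z-Y-N). \tag{17}$$

If $\delta=0$, then (16) gives $N=0$ and $P_\Gamma Y=0$. By (7) and (17), $A=B=0$, and hence $B'=0$. Therefore $X_L=X^\star_L$ and $XQ=0$. Since $X^\star_L$ has rank $r$, the row spaces of $X$ and $X^\star$ coincide.

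An honest user is light, so $Y_i=0$ for that user. Conversely, if $Y_i=0$, then $X_i\in\operatorname{row}(X^\star)$ agrees with the observed ratings, so the user is not inconsistent. This proves Theorem 2.

In the setting of Corollary 1, we have $\tau\le\min\{1,\lambda\}$, so $\phi(y)\ge\tau\|y\|$. Thus (16) gives
$$\|N\|_F+\|P_\Gamma Y\|_F\le g:=4\delta\lambda\sqrt m/\tau=4\delta\sqrt{pm/b},$$
and $g\ge4\delta$. By (7) and (17),
$$\|(X-X^\star)_L\|_F\le g+\sqrt{2/p}\,(g+2\delta)\le4g/\sqrt p=16\delta\sqrt{m/b}.\qquad\square$$

## D Lower Bound with Missing Ratings

**Proof of Theorem 3.** An alternative explanation of the data must itself be independent of the sampling. We arrange this by moving users with a permutation that preserves the distribution of their tastes.

*Construction.* Put $q=r-1$ and $h=\lceil9m/(\mu r)\rceil\le10m/(\mu r)$. The hypotheses give $rh\le m$ and $n\ge2r$. Choose a target item $*$ and disjoint blocks $\mathcal I_1,\dots,\mathcal I_r$ of other items, each of size $\lfloor(n-1)/r\rfloor\ge n/(2r)$.

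Fix $\theta\in\{\pm1\}$. A user with taste $z\in\mathbb R^r$ gives rating $z_k$ to the items of $\mathcal I_k$, rating
$$(\theta z_1+z_2+\dots+z_r)/\sqrt r$$
to the target, and rating zero to all remaining items.

Form groups $\mathcal U_1,\dots,\mathcal U_r$ of $h$ users. Users outside these groups have taste zero, and users in $\mathcal U_k$ have taste $e_k$ for $k\ge2$. Each user in $\mathcal U_1$ has a label
$$(k,\sigma,t)\in\{2,\dots,r\}\times\{\pm1\}\times\{1,\dots,q\}$$
and taste $z=\frac{\sigma}{2q}e_1+\frac tqe_k$.

*Incoherence.* For all labels and either $\theta$, the matrix has rank $r$. A vector in its row space with norm at most one corresponds to a taste with $\|z\|^2\le2r/n$. Every rating is at most $\|z\|$ in absolute value, so item leverages are at most $2r/n$.

A vector in the column space has coordinates $\langle z,x\rangle$, where $z$ runs over the users' tastes. Suppose that its norm is at most one. The groups $k\ge2$ give $|x_k|\le h^{-1/2}$. The triangle inequality on $\mathcal U_1$ then gives $|x_1|/(2q)\le2h^{-1/2}$. Thus user leverages are at most $9/h\le\mu r/m$, and the matrix belongs to $\mathcal X(r,\mu,2)$.

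*Coupling.* Define
$$\pi(k,\sigma,t)=\begin{cases}(k,\sigma,t+\sigma),&1\le t+\sigma\le q,\\(k,-\sigma,t),&\text{otherwise.}\end{cases}$$
For each $k$, this is a cyclic permutation of the $2q$ pairs $(\sigma,t)$. If $(k,\sigma',t')=\pi(k,\sigma,t)$, then
$$t+\sigma/2=t'-\sigma'/2. \tag{18}$$

Draw independent uniform labels, independently of $\Omega_0$, and let $X^+$ be the resulting matrix with $\theta=1$. Obtain $X^-$ by applying $\pi$ to the users of $\mathcal U_1$ who rate the target in $\Omega_0$, and then using $\theta=-1$. Conditionally on $\Omega_0$, the new labels are still independent and uniform. Hence $X^-$ is also independent of $\Omega_0$.

By (18), $X^+$ and $X^-$ agree on every observed rating of the target. An observed disagreement on an item of $\mathcal I_k$ requires a user of $\mathcal U_1$ who rates both that item and the target, and whose $k$th taste coordinate is changed by $\pi$. The last event has probability at most $1/q$, including when $k=1$.

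The number of disagreements per item is therefore binomial with mean at most $hp^2/q\le20p^2m/(\mu r^2)$. Since $\gamma$ is at least six times this mean, the Chernoff bound shows that some item exceeds the budget with probability at most $n2^{-\gamma}\le1/6$.

*Indistinguishability.* Compare two experiments.

- The truth is $X^-$ and there is no attack.
- The truth is $X^+$. The attackers present $P_{\Omega_0}X^-$ if this is within budget, and otherwise do nothing.

Suppose that the attack takes place and that some user of $\mathcal U_1$ rates the target and an item of every block. The block ratings determine that user's displayed taste, whose first coordinate is nonzero. The target rating follows $\theta=-1$, so the user is inconsistent for $X^+$.

Each user of $\mathcal U_1$ has this rating pattern with probability at least $p(1-re^{-pn/(2r)})\ge p/2$. The probability that none has it is at most $e^{-ph/2}\le e^{-9/2}<1/6$.

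With probability at least $2/3$, the two inputs thus coincide, while a correct output is empty in the first experiment and nonempty in the second. Use the same internal randomness for the detector in both. In one experiment its error probability is at least $1/3$. The truth in that experiment is independent of $\Omega_0$, so some fixed value of it has error probability at least $1/3$. $\square$

## E The Threshold of UMA

**Proof of Theorem 4, part 1.** Apply Theorem 2 with $p=1$ and $\lambda=\tau\sqrt n\ge30\sqrt a$. Then $\phi(y)=\tau\|y\|_1$, so (3) with $\delta=0$ is (2) with $\alpha=\kappa=0$. The budget condition in (4) becomes $900\gamma a(nb)^2\le\eta^2$, which is the stated bound. $\square$

**Proof of Theorem 4, part 2.** Write $n=4rw$ and $q=r-1$. Then $\gamma=\lceil2w/q^2\rceil\le2w$.

*Construction.* The matrix $X^\star$ is the direct sum of a $w\times w$ all-ones block and a second component, padded with zeros. The second component has the following parts:

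- item blocks $\mathcal I_1,\dots,\mathcal I_q$ of size $2w$, and an item block $\mathcal J$ of size $2qw$;
- user groups $\mathcal U_1,\dots,\mathcal U_q$ of size $2w$, where the users of $\mathcal U_k$ have profile $\mathbf 1_{\mathcal I_k}+q^{-1}\mathbf 1_{\mathcal J}$;
- user groups $\mathcal A_1,\dots,\mathcal A_q$ of size $\gamma$, with zero profiles.

At most $w+4qw\le n$ rows and columns are used, and the rank is $r$. Each nonzero row or column occurs at least $w$ times, so all leverages are at most $1/w=4r/n$.

In the attack, the users of $\mathcal A_k$ report $\mathbf 1_{\mathcal I_k}$. This has budget $\gamma$. These users are inconsistent, since a vector in $\operatorname{row}(X^\star)$ with their ratings on $\mathcal I_1,\dots,\mathcal I_q$ must equal $1/q$ on $\mathcal J$. Let $M$ be the attacked matrix. Its entries lie in $[0,1]$.

*The polar factor of $M$.* Let $f_k,f,g_k,h_k$ be the unit-norm indicators of $\mathcal I_k,\mathcal J,\mathcal U_k,\mathcal A_k$. Put $\bar f=q^{-1/2}\sum_kf_k$, and define $\bar g,\bar h$ in the same way. The second component of $M$ is
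$$\sqrt{2w(2w+\gamma)}\sum_kc_kf_k^\top+2w\,\bar gf^\top,\qquad c_k=\frac{\sqrt{2w}\,g_k+\sqrt\gamma\,h_k}{\sqrt{2w+\gamma}}.$$
On $\{\sum x_kf_k:\sum x_k=0\}$, it is a positive multiple of the isometry $f_k\mapsto c_k$, with range orthogonal to $\bar g$ and $\bar h$. It maps $\operatorname{span}(\bar f,f)$ bijectively onto $\operatorname{span}(\bar g,\bar h)$. Its polar factor is therefore
$$\sum_{k,l}\Big(\mathbf 1_{k=l}-\frac1q\Big)c_kf_l^\top+[\bar g\ \ \bar h]\,O\,[\bar f\ \ f]^\top$$
for some orthogonal $2\times2$ matrix $O$.

The entries of the first term are smaller than $1/(2w)$ in absolute value. Those of the second are at most
$$\frac1{\sqrt{q\gamma}\sqrt{2qw}}\le\frac1{2w}.$$
Thus the polar factor $\Lambda$ of $M$ equals $1/w$ on the all-ones block, and has absolute value strictly less than $1/w$ everywhere else.

*The two alternatives.* Suppose that some minimizer of (2) on the unattacked matrix has $Y=0$; otherwise the first alternative holds. Moving $t\in(0,1)$ times the all-ones block from $X$ to $Y$ changes the objective by
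$$-tw+(\tau-\alpha)tw^2+\kappa t^2w^2/2.$$
This change is nonnegative. Letting $t\to0$ gives $\tau\ge\alpha+1/w$.

On the attacked matrix, $\|M-Y\|_*\ge\|M\|_*-\langle\Lambda,Y\rangle$. The objective of (2) is consequently at least
$$\|M\|_*+\sum_{i,j}\big(\tau-|\Lambda_{ij}+\alpha M_{ij}|\big)|Y_{ij}|.$$
All coefficients are nonnegative, and those outside the all-ones block are positive. The choice $Y=0$ attains the value $\|M\|_*$. Hence every minimizer has $Y=0$ outside that block, and no attacker is flagged. $\square$
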